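\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Lip}{Lip^{(r,c_0)}_M}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ra}{\mathtt a}
\newcommand{\rb}{\mathtt b}
\newcommand{\rc}{\mathtt c}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Sharp Approximation and Learning Rates for Deep Convolutional Neural Networks with General Max-Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how max-pooling and the filter length govern the accuracy of one-channel deep convolutional networks with zero-padding. Consider depth $L$, filter length $s$ with $L\gtrsim\log^4s$, and any pooling schedule that avoids very narrow layers. If the widths are $d_1,\dots,d_L$, we approximate $r$-smooth functions of $d$ variables at the rate $(V\log s)^{-r/d}$, where $V=\sum_\ell(L-\ell+1)d_\ell$. The constants do not depend on $s$ or on the schedule. The rate is exact whenever $V\log s\gtrsim sL^2\log L$ or the widths are bounded. For the max-pooling architecture of Lin we obtain the exact order $L^{-2r/d}$, removing the logarithms from both known bounds. In the exact cases, empirical risk minimization with unconstrained weights attains the minimax learning rate without a logarithmic factor.
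\end{abstract}
\end{frontmatter}

\section{Introduction}
A deep convolutional neural network (DCNN) is specified by a few design choices: its depth, the length of its filters, and the places where it pools. This paper asks how these choices determine its approximation and learning performance.

Let $\sigma(t)=\max\{t,0\}$. We index vectors from $0$ and extend them by zeros. A filter $\vec w$ of length $s$ is a sequence supported in $\{0,\dots,s\}$. For $\vec v\in\mathbb R^n$, convolution with zero-padding and max-pooling of size $u$ are given by
\begin{align*}
(\vec w*\vec v)_j&=\sum_{i=0}^sw_iv_{j-i}, &&0\le j<n+s,\\
(\mathcal S_u\vec v)_j&=\max_{0\le i<u}v_{ju+i}, &&0\le j<\lfloor n/u\rfloor .
\end{align*}
A \emph{pooling schedule} is a vector $\vec u=(u_1,\dots,u_L)\in\mathbb N^L$, where $u_\ell=1$ means that layer $\ell$ does not pool. The widths before and after pooling are
$$
d_\ell=n_{\ell-1}+s,\qquad n_\ell=\lfloor d_\ell/u_\ell\rfloor,\qquad n_0=d,
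$$
and we always assume $n_\ell\ge1$. We denote by $\Phi_{\vec u,s}$ the set of functions $x\mapsto\vec a\cdot h_L(x)$ with
\begin{equation}\label{net}
h_0(x)=x,\qquad h_\ell(x)=\mathcal S_{u_\ell}\,\sigma\big(\vec w^\ell*h_{\ell-1}(x)+\vec b^\ell\big).
\end{equation}
As in \cite{Lin}, the filters $\vec w^\ell$ of length $s$, the biases $\vec b^\ell\in\mathbb R^{d_\ell}$ and the vector $\vec a$ are arbitrary. There are no fully connected hidden layers.

Zhou proved that zero-padding makes DCNNs universal \cite{ZhouU} and that downsampling lets them reproduce fully connected networks \cite{ZhouD}. For $r$-smooth functions, the rate $L^{-r/d}$ was obtained without pooling when $r<(d+3)/2$ \cite{YZ,YFZ}, and the rate $(L/\log L)^{-2r/d}$ with downsampling \cite{SJLH}. Lin \cite{Lin} (see also the journal version by Wang and Lin \cite{WL}) considered one max-pooling schedule of bounded width. He showed that its error lies between constant multiples of
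\begin{equation}\label{old}
(L\log L)^{-2r/d}\qquad\text{and}\qquad(L/\log L)^{-2r/d}.
\end{equation}

We improve this theorem in two ways. First, we close the gap in \eqref{old}. Second, we treat every schedule without very narrow layers, uniformly in the filter length, and express the rate through one explicit quantity. The exponent $2r/d$ turns out to be the smallest one that these schedules produce. The rate depends on where the network pools, but not on the pooling sizes, and it is not determined by the depth, the width and the number of parameters. We then derive learning rates without logarithmic factors.

Logarithms are to base $2$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and on the parameters $r,c_0,M$ of the function class.

\section{Approximation Rates Analysis}
Let $\mathbb I^d=[0,1]^d$ and $r=r_0+\mu$ with $r_0\in\mathbb N_0$ and $0<\mu\le1$. The class $\Lip$ consists of the $r_0$ times differentiable functions on $\mathbb I^d$ with $|f|\le M$ and
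$$
|\partial^\alpha f(x)-\partial^\alpha f(x')|\le c_0\|x-x'\|_2^\mu,\qquad|\alpha|=r_0 .
$$
With $\pi_Mt=\max\{-M,\min\{t,M\}\}$, put
$$
E_p(\Phi)=\sup_{f\in\Lip}\ \inf_{g\in\Phi}\|f-\pi_Mg\|_{L^p(\mathbb I^d)} .
$$
A schedule is \emph{$\kappa$-admissible} if $n_\ell\ge\kappa s$ whenever $u_\ell>1$. That is, pooling never leaves fewer entries than $\kappa$ filter lengths. Define
\begin{equation}\label{WV}
W=\sum_{\ell=1}^Ld_\ell,\qquad V=\sum_{\ell=1}^L(L-\ell+1)d_\ell,\qquad
V^*=\min\{V\log s+sL^2\log L,\ W^2\}.
\end{equation}
The number of parameters is of order $W$, while $V$ weights each bias by the number of layers that remain to process it. Our main result is the following.

\begin{theorem}\label{T:main}
Let $r,c_0,M>0$. There are $\kappa\in\mathbb N$ and $C_1,C_2>0$, depending only on $r,d,c_0,M$, with the following property. For all $s\ge2$, $L\ge\kappa\log^4s$, $1\le p\le\infty$ and every $\kappa$-admissible schedule $\vec u\in\mathbb N^L$,
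\begin{equation}\label{main}
C_1(V^*)^{-r/d}\le E_p(\Phi_{\vec u,s})\le C_2(V\log s)^{-r/d}.
\end{equation}
In particular, $E_p(\Phi_{\vec u,s})\asymp(V\log s)^{-r/d}$ whenever $V\log s\gtrsim sL^2\log L$. The upper bound also holds without truncation.
\end{theorem}

To interpret $V$, cut the network after each layer with $u_\ell>1$ and call the resulting blocks \emph{runs}. Let their numbers of layers be $T_1,T_2,\dots$. Under the hypotheses of the theorem,
\begin{equation}\label{runs}
\frac s6\sum_jT_j^2\sum_{i\ge j}T_i\ \le\ V\ \le\ 48s\sum_jT_j^2\sum_{i\ge j}T_i .
\end{equation}
The pooling sizes do not appear here. Periodic pooling gives a particularly simple formula.

\begin{corollary}\label{C:periodic}
Let $s\ge2$, $L\ge\kappa\log^4s$ and $\max\{2\kappa,\log L/\log s\}\le T\le L$. If every $T$-th layer pools with size $2$ and no other layer pools, then for $1\le p\le\infty$,
$$
E_p(\Phi_{\vec u,s})\asymp\big(TL^2\,s\log s\big)^{-r/d}.
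$$
\end{corollary}

For fixed $s$ and $T\asymp L^\theta$ with $0<\theta\le1$, the exact order is $L^{-(2+\theta)r/d}$. This improves on \eqref{old} by a power of $L$, using of order $L^{1+\theta}$ parameters.

The order of the runs matters as well. Fix $s$, pool with size $2$, and take one run of about $L^{3/4}$ layers and all other runs of $2\kappa$ layers. The exact order is $L^{-5r/(2d)}$ if the exceptional run comes first, and $L^{-9r/(4d)}$ if it comes last. The two networks have the same depth, and their maximal widths and numbers of parameters have the same order.

We now turn to the schedule of \cite{Lin}. Put
$$
u_*=2d+10,\qquad L_1=\Big\lceil\frac{u_*d}{s-1}\Big\rceil,\qquad d_{\max}=u_*+\Big\lceil\frac{u_*^2}{s-1}\Big\rceil s .
$$
Layer $L_1$ pools with size $d$, and a later layer pools with size $u_*$ when $d_\ell\ge d_{\max}$. (The condition is printed as an equality in \cite{Lin}. We read it as an inequality so that the width stays bounded, as intended there.) Call this class $\Phi^{pool}_{L,s}$. Its schedule need not be $\kappa$-admissible, but our construction is narrow enough to fit into it.

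\begin{theorem}\label{T:Lin}
Let $r,c_0,M>0$ and $s\ge2$. There are $C_3,C_4>0$, depending only on $r,d,c_0,M,s$, such that for all $L\ge1$ and $1\le p\le\infty$,
$$
C_3L^{-2r/d}\le E_p(\Phi^{pool}_{L,s})\le C_4L^{-2r/d}.
$$
The upper bound also holds without truncation.
\end{theorem}

For fully connected networks of fixed width, the order $L^{-2r/d}$ is due to Yarotsky \cite{Y18} when $r\le1$, and to Siegel \cite{Siegel} for all $r$ with a larger width. For $r\le1$, the upper bound of Theorem \ref{T:Lin} can also be obtained by combining \cite{Y18} with the simulation in \cite{Lin}. For width $N$, the rate $(N^2L^2\log N)^{-r/d}$ is due to Shen, Yang and Zhang \cite{SYZ} when $r\le1$ and to Nagler \cite{Nagler} in general. Theorem \ref{T:main} does not follow from these results by the simulation of \cite{ZhouD,Lin}. That simulation stores of order $sT$ numbers in a run of $T$ layers, whereas we store and retrieve of order $sT^2$.

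On the lower side, the layer-by-layer count of Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM} already involves a depth-weighted parameter count like $V$. It leads to $V\log(sL)$. We use a different count, in which the biases pay only for the logarithm of the fan-in.

The bounds in \eqref{main} also match when the widths are bounded, since then $V$ and $W^2$ both have order $L^2$. One regime is not settled here: unbounded widths with $V\log s=o(sL^2\log L)$. Since $V\ge sL^2/2$, the bounds then differ by a factor of at most $O((\log L)^{r/d})$. The analogous case of slowly growing width is open for fully connected networks too \cite{Nagler}. As in \cite{Lin}, we do not control the size of the weights.

\section{Learning Rates Analysis}
Let $D=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathbb I^d\times[-M,M]$, with regression function $f_\rho(x)=E[y\mid x]$. Put
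$$
\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad\mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2$ norm of the marginal distribution of $x$. Since a minimizer need not exist, let $f_D\in\Phi$ be any measurable choice with $\mathcal E_D(f_D)\le\inf_\Phi\mathcal E_D+1/m$.

\begin{theorem}\label{T:learn}
Let $f_\rho\in\Lip$ and $0<\delta<1$. Assume one of the following:
\begin{itemize}
\item[(i)] $\Phi=\Phi_{\vec u,s}$ is as in Theorem \ref{T:main}, and $sL^2\log L\lesssim V\log s\asymp m^{d/(2r+d)}$;
\item[(ii)] $\Phi=\Phi^{pool}_{L,s}$ and $L\asymp m^{d/(4r+2d)}$.
\end{itemize}
Then, with probability at least $1-\delta$,
\begin{equation}\label{learn}
\mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\le C_5\Big(m^{-\frac{2r}{2r+d}}+\frac1m\log\frac2\delta\Big).
\end{equation}
Here $C_5$ depends only on $r,d,c_0,M$, on the constants in the assumption, and in case (ii) on $s$.
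\end{theorem}

Case (ii) removes the factor $(\log m)^{\max\{2r/d,2\}}$ from the learning rate in \cite{Lin}, for the same estimator. The worst-case risk is therefore determined up to constants.

\begin{corollary}\label{C:learn}
Under (i) or (ii), with constants depending on the same quantities as $C_5$,
$$
\sup_{\rho:\ f_\rho\in\Lip}E\big[\|\pi_Mf_D-f_\rho\|_\rho^2\big]\asymp m^{-\frac{2r}{2r+d}},
$$
and no estimator achieves a smaller order.
\end{corollary}

Rates without logarithms are known for fully connected networks with bounded weights, from Ou and B\"olcskei \cite{OB} for $r=d=1$ and from Nagler \cite{Nagler} in general. For multi-channel DCNNs with a norm constraint, \cite{YFZ} gives the minimax rate up to logarithms when $r<(d+3)/2$. Theorem \ref{T:learn} allows every $r>0$ and needs no constraint on the weights.

\section{Proofs}
The upper bounds rest on four lemmas and the lower bounds on three. We begin with the geometry of a schedule. A run of $T$ layers is \emph{long} if its input has at most $2sT$ entries, and \emph{short} otherwise.

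\begin{lemma}\label{L:runs}
Let $L\ge\kappa\ge d$ and let $\vec u$ be $\kappa$-admissible. The first run is long and has at least $\kappa$ layers. The lengths $T_1',\dots,T_K'$ of the long runs satisfy
$$
T_j'\ge\frac\kappa2,\qquad L\le4\sum_jT_j',\qquad V\le48s\sum_j(T_j')^2\sum_{i\ge j}T_i' .
$$
Moreover, \eqref{runs} holds.
\end{lemma}

\begin{proof}
The first run has $T=L$ or $d+sT\ge2\kappa s$, so $T\ge\kappa$ and the run is long. Any other long run has $2sT\ge\kappa s$.

In a long run of length $T$ all widths are at most $3sT$, so the next run has at most $3sT/2$ inputs. A short run with $n$ inputs has fewer than $n/(2s)$ layers and widths at most $3n/2$, and passes at most $3n/4$ entries to the next run. Hence a long run and the short runs directly following it have at most $T\sum_{i\ge0}(3/4)^i=4T$ layers, all of width at most $3sT$. This gives the bounds on $L$ and $V$, and the upper bound in \eqref{runs}.

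Finally, consider any run of $T$ layers, with $R$ layers from its start to the end of the network. It contributes at least $\sum_{i=1}^Tis(R-i+1)\ge sT^2R/6$ to $V$.
\end{proof}

We describe the approximant as a \emph{program} acting on real registers $g=(g_1,\dots,g_q)$, initially $(x,0,\dots,0)$. There are two kinds of instructions:
\begin{align*}
\text{(A)}\quad&g_a\leftarrow\lambda_0(g)+\sum_{i=1}^nc_i\sigma(\lambda_i(g)),&&\text{of cost }\lceil(n+1)/s\rceil,\\
\text{(B)}\quad&g_a\leftarrow g_a+\sum_{i=1}^{st^2}\big[\sigma(g_b-\beta_i)-\sigma(g_b-\beta_i')\big],&&\text{of cost }t\in\mathbb N.
\end{align*}
Here the $\lambda_i$ are affine and $a\ne b$. Applying a continuous piecewise linear function with $O(s)$ breakpoints to a register thus costs $O(1)$.

The next lemma produces a program that fits into prescribed time slots. It combines the multiscale coding of smooth functions \cite{KT,Siegel} with bit extraction \cite{BMM,BHLM}, whose use in approximation goes back to \cite{Y18,YZh}. The new point is that words of different lengths are assigned to different slots.

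\begin{lemma}\label{L:program}
Let $t_1,\dots,t_K\in\mathbb N$, $R_j=t_j+\dots+t_K$ and $\Gamma=\sum_jt_j^2R_j$, and assume $R_1\ge64\log^4s$. For every $f\in\Lip$ there are $2^d$ programs whose outputs $F_\tau$, $\tau\in\{0,1\}^d$, satisfy
$$
\Big\|f-\sum_\tau F_\tau\Big\|_{L^\infty(\mathbb I^d)}\lesssim(s\Gamma\log s)^{-r/d}.
$$
Each program leaves $x$ unchanged, uses six further registers, and consists of $K$ consecutive pieces, the $j$-th of cost $O(t_j)$.
\end{lemma}

\begin{proof}
\emph{Step 1: dividing the cube among the slots.}
We have $R_1^2/2\le\Gamma\le R_1^3$. Call $j$ \emph{useful} if $t_1+\dots+t_j\ge R_1^{1/4}$ and $R_j\ge R_1^{1/2}$. The other indices contribute at most $2R_1^{3/2}\le\Gamma/2$ to $\Gamma$. Let $G_i$ be the set of useful $j$ with $2^i\le R_j<2^{i+1}$, and put $N_i=s\sum_{j\in G_i}t_j^2$. There is a set $I$ of indices of the same parity, with $G_i\neq\emptyset$ for $i\in I$, such that
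$$
\sum_{i\in I}2^iN_i\ge s\Gamma/8 .
$$
Let $J$ be the largest integer with $2^{(J+1)d}\le s\Gamma\log s/8$. It suffices to reach the error $O(2^{-Jr})$. We may assume $J\ge1$, since otherwise $F_\tau=0$ will do. Note that
\begin{equation}\label{overhead}
J+\log s\lesssim R_1^{1/4}\lesssim2^{i/2},\qquad i\in I.
\end{equation}
Let $e_i$ be the largest integer with $e_i\le J$ and $2^{e_id}\le2^i\log s$. Either some $e_i$ equals $J$, or $2^{e_id}>2^{i-d}\log s$ for all $i\in I$. In both cases $\sum_{i\in I}N_i2^{e_id}\ge2^{Jd}$.

A half-open dyadic cube of side $2^{-k}$ is said to have level $k$. Placing larger cubes first, we partition $[0,1)^d$ into families $\mathcal Q_i$, $i\in I$, where $\mathcal Q_i$ consists of at most $N_i$ cubes of level $J-e_i$.

\emph{Step 2: the words.}
Extend $f$ to $\mathbb R^d$ with H\"older norm of order $r$ bounded by a constant \cite[Chap.~VI]{Stein}. Fix $\tau$ and put
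$$
\xi=x/2+2^{-J-1}\tau\in[0,1)^d,\qquad\tilde f(\xi)=f(2\xi-2^{-J}\tau).
$$
Let $Q_k(\xi)$ be the cube of level $k$ containing $\xi$, and let braces denote coordinatewise fractional parts. Starting from $\varphi_{-1}=0$, define
$$
\varphi_k(\xi)=\varphi_{k-1}(\xi)+2^{-kr}\sum_{|\alpha|\le r_0}a_{Q_k(\xi),\alpha}\{2^k\xi\}^\alpha .
$$
The integers $a_{Q,\alpha}$ are obtained by rounding the coefficients of $2^{kr}(\mathcal T_Q-\varphi_{k-1})$ on $Q$ in this monomial basis, where $\mathcal T_Q$ is the Taylor polynomial of $\tilde f$ of degree $r_0$ at the center of $Q$. Then $|\tilde f-\varphi_k|\lesssim2^{-kr}$ uniformly in $k$. Hence $|\mathcal T_Q-\varphi_{k-1}|\lesssim2^{-kr}$ on $Q$, and equivalence of norms on polynomials gives $|a_{Q,\alpha}|\lesssim1$. Encode these integers by binary strings of a fixed length, with $0$ encoded by zeros.

For $Q\in\mathcal Q_i$, list the codes of $a_{Q',\alpha}$ for all $Q'$ of level at most $J$ that contain $Q$ or lie in $Q$. Order them by level, then by $\alpha$, then lexicographically by position. Let $y_Q\in[0,1)$ have this finite binary expansion. The entries of level at most $k$ occupy $B_k\lesssim J+2^{(k-J+e_i)d}$ bits, so
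\begin{equation}\label{bits}
\sum_{k=0}^JB_k\lesssim J^2+2^i\log s .
\end{equation}
Let $\xi_{l,k}$ be the $k$-th binary digit of the coordinate $\xi_l$, for $1\le l\le d$ and $1\le k\le J$. For $\xi\in Q$, the number $z_{i,k,\alpha}(\xi)$ of bits preceding the code of $a_{Q_k(\xi),\alpha}$ is an affine function of these digits. This function is the same for all $Q\in\mathcal Q_i$, and for every $\xi$ its value is an integer in $[0,B_k]$. We also use the index
$$
\iota(\xi)=\sum_{k=1}^J\sum_{l=1}^d2^{(J-k)d+l-1}\xi_{l,k}.
$$
Each cube $Q$ of level at most $J$ has the form $\{\iota_Q\le\iota\le\iota_Q'\}$ with integer endpoints. Therefore
\begin{equation}\label{table}
y_Q\mathbf 1_Q(\xi)=\big[\sigma(\iota-\iota_Q+y_Q)-\sigma(\iota-\iota_Q)\big]+\big[\sigma(\iota-\iota'_Q-y_Q)-\sigma(\iota-\iota'_Q)\big].
\end{equation}

\emph{Step 3: subroutines.}
The six registers are an index $\mathtt i$, a word $\mathtt y$, a sum $\mathtt p$, and scratch registers $\ra,\rb,\rc$. Call $x$ \emph{regular} if $\dist(2^J\xi_l,\mathbb Z)\ge1/8$ for all $l$. Every instruction in this step has cost $O(1)$.

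(a) \emph{Digits.} For regular $x$ and $0\le k<J$, the number $\{2^k\xi_l\}$ has distance at least $2^{-J-3}$ from $1/2$. On such numbers $t\mapsto\lfloor2t\rfloor$ agrees with a continuous ramp. By iterating $\rb\leftarrow2\rb-\lfloor2\rb\rfloor$ from $\rb=\xi_l$, we can load $\{2^k\xi_l\}$, $k\le J$, into $\rb$, or accumulate any affine function of the digits in another register. The cost is $O(J)$.

(b) \emph{Products.} Let $\Lambda(t)=1-|2t-1|$, with iterates $\Lambda^i$. On $[0,1]$, the function $t-\sum_{i=1}^n4^{-i}\Lambda^i(t)$ is within $4^{-n}$ of $t^2$ \cite{Y17}. Suppose $|\ra|,|\rb|\le B$ for a constant $B$. Replace the two registers by $|\ra\pm\rb|/(2B)$, iterate $\Lambda$ on both, and accumulate the difference of the approximate squares in $\rc$. Then $\ra\leftarrow B^2\rc$ gives the original product with error $2^{-Jr}$, at cost $O(J)$.

(c) \emph{Reading a code.} Suppose $\ra\in[0,1)$ lies on the grid $2^{-B_J}\mathbb Z$ and $\rc\in\{0,\dots,B_k\}$. For $\gamma\in\mathbb N$ let $\eta_\gamma(t)=\sigma(t-\gamma+1)-\sigma(t-\gamma)$. Let $\phi_\gamma$ be continuous and piecewise linear with $O(2^\gamma)$ breakpoints, equal to $t$ at the grid points of $[0,1)$ and to $\{2^\gamma t\}$ at those of $[1,2)$. The instructions
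$$
\ra\leftarrow\ra+\eta_\gamma(\rc),\qquad\ra\leftarrow\phi_\gamma(\ra),\qquad\rc\leftarrow\rc-\gamma\eta_\gamma(\rc)
$$
delete $\gamma$ leading bits of $\ra$ and reduce $\rc$ by $\gamma$ if $\rc\ge\gamma$. Otherwise they change nothing. Apply them $\lceil B_k/\gamma\rceil$ times with $\gamma=\lfloor\log s\rfloor$, and then $\lfloor\log s\rfloor$ times with $\gamma=1$. The number of deleted bits equals the initial value of $\rc$. One more instruction converts the leading code into its integer. The cost is $O(B_k/\log s+\log s)$.

The \emph{decoder} for $i\in I$ does the following for every $k\le J$ and $|\alpha|\le r_0$. It computes $z_{i,k,\alpha}$ in $\rc$, copies $\mathtt y$ to $\ra$, reads the code, multiplies by $\{2^k\xi\}^\alpha$ one factor at a time, and adds $2^{-kr}\ra$ to $\mathtt p$. At the end it resets $\mathtt y$ to $0$. By \eqref{bits} and \eqref{overhead}, its cost is $O(J^2+J\log s+2^i)=O(2^i)$.

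Suppose that $x$ is regular and $\mathtt y=\sum_{Q\in\mathcal Q_i}y_Q\mathbf 1_Q(\xi)$. If $\xi$ lies in a cube of $\mathcal Q_i$, the decoder adds $\varphi_J(\xi)+O(2^{-Jr})$ to $\mathtt p$. Otherwise it adds exactly $0$, because all codes vanish and (b) returns $0$ when $\ra=0$.

\emph{Step 4: assembling the program.}
First compute $\iota$ in $\mathtt i$, using the pieces up to and including the first useful one. By \eqref{overhead}, this can be done at cost $O(t_j)$ in piece $j$.

Then treat the indices $i\in I$ in decreasing order. In each piece $j\in G_i$, two instructions (B) of cost $t_j$ add to $\mathtt y$ the terms \eqref{table} for up to $st_j^2$ cubes. This exhausts $\mathcal Q_i$. Next, spread the decoder over the pieces $j\ge\max G_i$ with $R_j\ge2^{i-1}$. Their $t_j$ sum to more than $2^{i-1}$, so piece $j$ receives cost $O(t_j)$. These pieces precede every $G_{i'}$ with $i'\le i-2$, so different $i\in I$ do not interfere. At the end, $\mathtt p=f(x)+O(2^{-Jr})$ for regular $x$.

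Finally, let $\chi(t)=\min\{1,\sigma(4\dist(t,\mathbb Z)-1/2)\}$ and $\chi_\tau(x)=\prod_l\chi(2^J\xi_l)$. Since $\chi(t)+\chi(t+1/2)=1$, we have $\sum_\tau\chi_\tau=1$. Also $\chi_\tau(x)=0$ unless $x$ is regular. As $\Lambda^{J+1}(\xi_l)=2\dist(2^J\xi_l,\mathbb Z)$, each factor of $\chi_\tau$ can be computed exactly in $\rb$, for every $x$, at cost $O(J)$. Append to the last decoder the multiplication of $\pi_M\mathtt p$ by these factors. The output satisfies $|F_\tau-\chi_\tau f|\lesssim2^{-Jr}$ on all of $\mathbb I^d$. Summing over $\tau$ proves the lemma.
\end{proof}

We now execute programs by convolutions. A layer \emph{holds} continuous functions $g_1,\dots,g_q$ at positions $p_1<\dots<p_q$ if its entry at $p_a$ equals $g_a$ plus a constant on $\mathbb I^d$, and all its other entries vanish. Write $\vec g$ for the sequence with $g_a$ at $p_a$ and zeros elsewhere. The next lemma is the factorization method of Zhou \cite{ZhouU}.

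\begin{lemma}\label{L:step}
Let $\vec v$ be a convolution of $t$ filters of length $s$. This is the case whenever $\vec v$ is supported in $\{0,\dots,(s-1)t\}$. Suppose that a layer holds $\vec g$ and is followed by $t$ layers with no pooling between them. Their parameters can be chosen so that each entry $j$ of the last activation is, independently and at our choice,
$$
0,\qquad(\vec v*\vec g)_j+\text{a large constant},\qquad\text{or}\qquad\sigma\big((\vec v*\vec g)_j+\beta_j\big)
$$
with prescribed $\beta_j$.
\end{lemma}

\begin{proof}
Factor $\sum_jv_jz^j$ into real factors of degree at most $2$. Group them into polynomials of degree $s-1$ or $s$, the last possibly of smaller degree. This proves the first assertion. Large biases make $\sigma$ act as the identity in the first $t-1$ layers. The last preactivation is then $\vec v*\vec g$ plus a constant vector that we may choose freely. All entries are bounded on $\mathbb I^d$, so each of the three options is available.
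\end{proof}

We use two consequences. First, activations are nonnegative, so a pooling window with one retained entry returns that entry.

Second, suppose that the differences $p_i'-p_a$ between desired output positions and input positions are distinct and lie in $[0,(s-1)t]$. Setting $v_{p_i'-p_a}=A_{ia}$ applies an arbitrary matrix $A$. We call this \emph{routing}. The differences are distinct if one set of positions consists of $q$ consecutive integers and the other has gaps at least $q$. Unless the output positions are specified, we put the first output at the position of the last input. If the two sets have diameters $\delta$ and $\delta'$, routing then takes at most $1+2(\delta+\delta')/s$ layers.

\begin{lemma}\label{L:simulate}
Suppose that a layer holds $q$ registers at consecutive positions. An instruction of cost $t$ can be executed in at most $C_qt$ layers without pooling, where $C_q$ depends only on $q$. Afterwards the registers are again consecutive. They have moved to the right by between $0$ and $s$ times the number of layers used.
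\end{lemma}

\begin{proof}
For (A), route to $n+q$ positions with gaps $q$, holding the registers and the $\sigma(\lambda_i(g))$. Then route back to $q$ consecutive positions. This takes $O(1+q(n+q)/s)$ layers.

For (B), let $\Delta=2q(q+2)+1$, and let $\vec v$ have ones at $0,\Delta,\dots,(st-1)\Delta$ and zeros elsewhere. Convolution with $\vec v$ creates $st$ copies of the registers in $O(\Delta t)$ layers. Assign $t$ terms of the sum to each copy. In all copies simultaneously, execute $t$ instructions
$$
g_a\leftarrow g_a+st\big[\sigma(g_b-\beta)-\sigma(g_b-\beta')\big]
$$
as in (A). The numbers $\beta,\beta'$ enter only through biases, so the same filters serve every copy. The copies do not interact: in each routing the filter is supported in $[0,q(q+2)]$, and the inputs and outputs of one copy lie in an interval of that length. Finally, convolve with $\vec v/(st)$ and retain only the positions of the last copy. These hold the average of all copies, which is the result of (B).
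\end{proof}

For the lower bounds we count sign patterns. A \emph{circuit} is a directed graph with $U$ nodes on levels $1,\dots,H+1$, whose edges go from lower to higher levels. For parameters $\theta=(w,b)\in\mathbb R^P\times\mathbb R^W$ with $P,W\ge1$, node $v$ computes
$$
z_v(\theta)=\sum_{v'\to v}c_{vv'}(w)\,\sigma(z_{v'}(\theta))+A_v(\theta),
$$
where $c_{vv'}$ and $A_v$ are affine. On level $\lambda$, the function $A_v$ involves only $w$ and the first $W_\lambda$ coordinates of $b$, where $W_1\le\dots\le W_H=W_{H+1}=W$. A \emph{pattern} is the vector of signs of all $z_v$ at a parameter where none of them vanishes.

\begin{lemma}\label{L:circuit}
Suppose that each node of level at most $H$ has at most $\Delta\ge2$ incoming edges, and put $\Sigma=\sum_{\lambda=1}^H(P+W_\lambda)$. The logarithm of the number of patterns is at most an absolute constant times
$$
\Sigma\log\Delta+(P+W)\log(2U)+PH\log(2WH).
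$$
\end{lemma}

\begin{proof}
We give each pattern $\omega$ a short code. Let $z_v^\omega$ be the polynomial obtained by replacing each $\sigma$ with the identity or with zero, as $\omega$ prescribes. It has degree at most $H+1$ and is affine in $b$. It depends only on the signs at the ancestors of $v$, where a node is not counted among its own ancestors.

Fix numbers $\epsilon_v>0$ so small that every pattern $\omega$ is realized with $\omega_vz_v\ge\epsilon_v$ for all $v$. For sets of nodes $S$ and $X$, put
$$
Z(S)=\{\theta:\omega_vz_v^\omega(\theta)=\epsilon_v,\ v\in S\},\qquad
K(X)=\{\theta:\omega_vz_v^\omega(\theta)\ge\epsilon_v,\ v\in X\}.
$$
A polynomial image of $\mathbb R^k$ in $\mathbb R^{k+1}$ is a null set. We may therefore choose the $\epsilon_v$ so that, for all $\omega$, all $\lambda$ and all sets $S$ of nodes of level at most $\lambda$,
\begin{equation}\label{generic}
Z(S)\ne\emptyset\quad\Longrightarrow\quad|S|\le P+W_\lambda .
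\end{equation}

We need two observations. First, if $X$ contains the ancestors of its nodes, then the true signs on $X$ equal $\omega$ at every point of $K(X)$. This follows by induction on the level.

The second observation goes back to Warren \cite{Warren}. If $S'\subseteq X$ and $Z(S')\cap K(X)\ne\emptyset$, then for some $S$ with $S'\subseteq S\subseteq X$, a whole connected component of $Z(S)$ lies in $K(X)$. Indeed, take $S$ maximal with $Z(S)\cap K(X)\ne\emptyset$. All remaining inequalities are strict on this intersection, so it is open and closed in $Z(S)$.

\emph{The code.} For $\lambda=H+1$ and $\lambda=H$, let $X_\lambda$ consist of all nodes of level at most $\lambda$, and apply the second observation with $S'=\emptyset$. This gives $S_\lambda\subseteq X_\lambda$ and a component $Z_\lambda\subseteq K(X_\lambda)$ of $Z(S_\lambda)$.

For $\lambda=H-1,\dots,1$, let $S'$ consist of the nodes of $S_{\lambda+1}$ of level at most $\lambda$. Let $X_\lambda$ be the union of $S'$ and all ancestors of nodes of $S_{\lambda+1}$. Then $X_\lambda\subseteq X_{\lambda+1}$, so $Z(S')\cap K(X_\lambda)$ contains $Z_{\lambda+1}$. The second observation again gives $S_\lambda\supseteq S'$ and a component $Z_\lambda\subseteq K(X_\lambda)$.

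The code records the sets $S_\lambda$, the signs on them, and the index of each $Z_\lambda$ among the components of $Z(S_\lambda)$. Here the components of every algebraic set are numbered once and for all.

The code determines $\omega$. The nodes of $S_1$ have no ancestors, and for $\lambda>1$ the ancestors of $S_\lambda$ lie in $X_{\lambda-1}$. Once $\omega$ is known on these ancestors, the equations of $Z(S_\lambda)$ are known, and so is $Z_\lambda$. Evaluating the circuit at any point of $Z_\lambda$ reveals $\omega$ on $X_\lambda$. At $\lambda=H+1$ we have recovered all of $\omega$.

\emph{Counting the sets and signs.} By \eqref{generic}, there are at most $(U+1)^{2(P+W)}$ choices of $S_{H+1}$ and $S_H$. A node $v\in S_1\cup\dots\cup S_H$ of level $\lambda_v$ belongs to $S_\lambda$, $\lambda\le H$, exactly when $\lambda$ lies in an interval $[\lambda_v,\lambda_v']$. Call $\lambda_v'-\lambda_v+1$ its \emph{lifetime}. By \eqref{generic}, the lifetimes sum to at most $\Sigma$.

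If $\lambda_v'<H$, then $v$ is an ancestor of a node of $S_{\lambda_v'+1}$. That node has level at most $\lambda_v'+1$, so the number of edges of a path from $v$ to it is at most the lifetime of $v$. Choose one such path for each such $v$, and let $Y$ be the union of these paths and $S_H$. Then $|Y|\le\Sigma$, and every node of $Y$ is reached from $S_H$ by following edges backwards within $Y$.

Explore $Y$ from $S_H$ in a fixed order. The search examines at most $\Delta\Sigma$ edges, and at most $\Sigma$ of them lead to a new node of $Y$. Given $S_H$, there are thus at most $\sum_{i\le\Sigma}\binom{\Delta\Sigma}i\le(e\Delta)^\Sigma$ choices of $Y$. Give lifetime $0$ to the nodes of $Y$ outside $S_1\cup\dots\cup S_H$. There are at most $4^\Sigma$ assignments of lifetimes on $Y$, and they determine $S_1,\dots,S_H$. The signs on $S_1,\dots,S_{H+1}$ contribute another factor of at most $4^\Sigma$.

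\emph{Counting the components.} Each $Z(S)$ has the form $\{(w,b):A(w)b=c(w)\}$ with entries of degree at most $H+1$. For $0\le k\le W$, let $\Omega_k$ be the set of $w$ for which both $A$ and $[A\,|\,c]$ have rank $k$. On $\Omega_k$ the solution of least norm is continuous in $w$, and the fibers are affine spaces. So the part of $Z(S)$ over a component of $\Omega_k$ is connected.

Let $F_k$ be the sum of squares of the $k\times k$ minors of $A$, with $F_0=1$. Let $F_k'$ be the sum of squares of the $(k+1)\times(k+1)$ minors of $[A\,|\,c]$. Then $\Omega_k$ is the projection of
$$
\{(w,t)\in\mathbb R^{P+1}:tF_k(w)=1,\ F_k'(w)=0\}.
$$
These equations have degree at most $\delta=2(W+1)(H+1)+1$. By Milnor's theorem \cite{Milnor}, a subset of $\mathbb R^{P+1}$ defined by equations of degree at most $\delta$ has at most $\delta(2\delta-1)^P$ components. Hence $Z(S)$ has at most $(W+1)(2\delta)^{P+1}$ components. This factor occurs $H+1$ times. Multiplying all the counts proves the lemma.
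\end{proof}

Let $\Pi(m)$ be the largest number of vectors $(\mathbf 1[g(x_i)>y_i])_{i=1}^m$, $g\in\Phi_{\vec u,s}$, over all choices of $m$ pairs $(x_i,y_i)$.

\begin{lemma}\label{L:growth}
Let $G=W^2$ for an arbitrary schedule, or let $G=V^*$ for a $1$-admissible schedule. Then
\begin{equation}\label{growth}
\log\Pi(m)\lesssim G+W\log m,\qquad W\log W\lesssim G\le W^2 .
\end{equation}
\end{lemma}

\begin{proof}
Form a circuit from one copy of the network for each $i$, with top node $g(x_i)-y_i$. Let $b$ collect the biases, and let $w$ collect the filters and $\vec a$. Then $P=(s+1)L+n_L\lesssim sL$ and $P\le2W$. Express a pooling of size $u$ by $u-1$ successive uses of
$$
\max\{t,t'\}=\sigma(t+\sigma(t'-t)),\qquad t,t'\ge0 .
$$
This takes $2(u-1)$ levels. Each copy has $U_0\le3W+1$ nodes, and we may take $\Delta=s+1$.

Choose one parameter for each vector to be counted. Increase the $y_i$ slightly, and then add small constants to the other nodes, level by level. We can do this so that no node vanishes at these finitely many parameters and the vectors are unchanged. It therefore suffices to count patterns.

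A pattern is determined by the signs of at most $mU_02^{U_0}$ polynomials of degree at most $U_0$. By Warren's bound, $N\ge k$ polynomials of degree at most $\delta$ in $k$ variables have at most $(8e\delta N/k)^k$ sign vectors \cite{Warren,GJ}. This gives $\log\Pi(m)\lesssim W^2+W\log m$, as in Goldberg and Jerrum \cite{GJ}.

Now let the schedule be $1$-admissible. Then $d_k-n_k\ge(u_k-1)s$, while $\sum_{k\ge\ell}(d_k-n_k)\le d_\ell+(L-\ell)s$. So the number of levels used by layers $\ell,\dots,L$ is
$$
H_\ell=\sum_{k\ge\ell}(2u_k-1)\le3(L-\ell+1)+2d_\ell/s .
$$
In particular, $H=H_1\lesssim L$. The width grows by at most $s$ per layer, so $d_\ell^2\le d^2+2s\sum_{k\le\ell}d_k$. Summing gives $\sum_\ell d_\ell^2/s\lesssim V$. Since $sL^2\le2V$, we obtain
$$
\Sigma=PH+\sum_\ell d_\ell H_\ell\lesssim V .
$$
Also $W\lesssim sL^2$, so
$$
W\log W+PH\log(2WH)\lesssim sL^2\log(sL)\lesssim V\log s+sL^2\log L .
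$$
Lemma \ref{L:circuit} and the preceding bound now give \eqref{growth} with $G=V^*$.
\end{proof}

The passage from sign patterns to approximation is a standard argument; compare \cite{Y17,Siegel}.

\begin{lemma}\label{L:lower}
If \eqref{growth} holds, then $E_1(\Phi_{\vec u,s})\gtrsim G^{-r/d}$.
\end{lemma}

\begin{proof}
Let $n=\lceil(AG)^{1/d}\rceil$ with $A\ge2$ to be chosen, and let $m=n^d$. Take a smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$ that equals $1$ on $[1/4,3/4]^d$. For a small constant $c>0$, the functions
\begin{equation}\label{bumps}
f_\omega(x)=cn^{-r}\sum_{\nu\in\{0,\dots,n-1\}^d}\omega_\nu\psi(nx-\nu),\qquad\omega\in\{\pm1\}^m,
\end{equation}
belong to $\Lip$. Suppose that each has a network $g_\omega$ with $\|f_\omega-\pi_Mg_\omega\|_{L^1}\le2^{-d-3}cn^{-r}$.

Let $\zeta$ be uniform on $[1/4,3/4]^d$. The expected proportion of indices $\nu$ with $\mathbf 1[g_\omega((\nu+\zeta)/n)>0]\ne\mathbf 1[\omega_\nu>0]$ is at most $1/8$. Hence, for some $\zeta$, at least half of the $\omega$ have at most $m/4$ such indices. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points, so $\Pi(m)\ge e^{m/8}/2$.

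On the other hand, $AG\le m\le2^dAG$, so \eqref{growth} gives $\log\Pi(m)\lesssim G\log A$. For a sufficiently large constant $A$ this is a contradiction.
\end{proof}

We can now prove the approximation results.

\begin{proof}[Proof of Theorem \ref{T:main}]
Lemmas \ref{L:growth} and \ref{L:lower} give the lower bound, because $E_1\le E_p$. Truncation does not increase the error, so it remains to construct an untruncated approximant in $L^\infty$.

Run the $2^d$ programs of Lemma \ref{L:program} side by side on $q=d+6\cdot2^d+1$ registers, the last of which stays zero. By Lemma \ref{L:simulate}, their $j$-th pieces together take at most $C_0t_j$ layers, where $C_0$ does not depend on $\kappa$. With the long runs of Lemma \ref{L:runs}, set $t_j=\lfloor T_j'/(20C_0)\rfloor$. For large $\kappa$,
$$
t_j\ge\frac{T_j'}{40C_0},\qquad R_1\ge\frac L{160C_0}\ge64\log^4s,\qquad s\Gamma\gtrsim V .
$$
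So the programs have the required accuracy. We execute the $j$-th pieces in the $j$-th long run, and must carry the registers through the poolings and the short runs.

Put $\gamma_a=\frac12+\frac{a-1}{400q}$ for $1\le a\le q$. In a vector with $n$ entries, call the positions of the registers \emph{standard} if $|p_a-\gamma_an|\le2$ for all $a$. For large $\kappa$ and $n\ge\kappa s$, standard positions lie in $[0,n)$ and have gaps larger than $\max\{s,q\}$. We show that the registers can be held in standard position at the end of every run.

\emph{Pooling.} If $u\ge2$ and $|p_a-\gamma_an|\le2$, then
$$
\big|\lfloor p_a/u\rfloor-\gamma_a\lfloor n/u\rfloor\big|\le2/u+1\le2 .
$$
Admissibility gives $\lfloor n/u\rfloor\ge\kappa s$. Thus the registers lie in distinct complete windows, survive the pooling, and are again in standard position.

\emph{Short runs.} Use the filter $(1,\dots,1)$ of length $s$ in every layer. The gaps exceed $s$, so Lemma \ref{L:step} lets each register advance by any amount in $\{0,\dots,s\}$. Advance register $a$ by $\lfloor\gamma_as\rfloor$ if $p_a\ge\gamma_an$, and by $\lceil\gamma_as\rceil$ otherwise. The positions are then standard for the new width $n+s$.

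\emph{Long runs.} Let the run have $T$ layers and $n\le2sT$ inputs. We aim at the positions $p_a^*=\lfloor\gamma_a(n+sT)\rfloor$. First route the registers to consecutive positions. In the first run, use instead $q$ identity layers to make room for them. Then execute the program pieces. Then route to a translate of $(p_1^*,\dots,p_q^*)$.

The pieces take at most $T/20$ layers. The other two stages take at most $T/40+2q+10$ layers, which is at most $T/20$ for large $\kappa$. So far the first register has moved to the right by between $0$ and $sT/10$. Its required total displacement is $sT/2+O(1)$, which lies in $[sT/4,3sT/4]$ for large $\kappa$. At least $9T/10$ layers remain, and each can translate all registers by any amount in $\{0,\dots,s\}$. Hence the run can end with the registers exactly at the $p_a^*$.

The last layer of the network holds all $F_\tau$ up to additive constants. Store the zero register there as a positive constant. A suitable $\vec a$ then gives exactly $\sum_\tau F_\tau$, and the theorem follows.
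\end{proof}

\begin{proof}[Proof of Corollary \ref{C:periodic}]
Each pooling leaves at least $\lfloor sT/2\rfloor\ge\kappa s$ entries. By \eqref{runs}, $V\asymp sTL^2$. Hence $V\log s\gtrsim sL^2\log L$, and Theorem \ref{T:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Lin}]
In this proof constants may depend on $s$. Write $u=u_*$, $k_1=\lceil u/(s-1)\rceil$ and $k_2=\lceil u^2/(s-1)\rceil$. All widths are below $d_{\max}+s$, so $W\asymp L$. Lemmas \ref{L:growth} and \ref{L:lower} with $G=W^2$ give the lower bound. For the upper bound we may assume that $L$ is large.

In the first $L_1$ layers, route the coordinates of $x$ to the positions $id+d-1$, $0\le i<d$. This is possible because $d^2\le(s-1)L_1$. After pooling, $x$ is held at $0,\dots,d-1$, and the width lies between $u$ and $1+k_1s$.

Each later block of layers ending with a pooling has a bounded number $T$ of layers and leaves at least $u$ entries. We claim that
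\begin{equation}\label{block}
(s-1)T\ge u(u-1).
\end{equation}
For the first such block, $1+k_1s+Ts\ge u+k_2s$. Hence $T\ge k_2-k_1+1$, which implies \eqref{block}. Every other block has at most $(d_{\max}+s)/u$ inputs, so
$$
sT\ge u-1+\frac s{s-1}u(u-1)-\frac su .
$$
This gives \eqref{block} if $s\le u(u-1)$. For larger $s$, \eqref{block} follows from $T\ge1$.

Let $q=d+9\le u-1$. By \eqref{block}, one block can route from $0,\dots,q-1$ to the positions $iu+q-1$, $0\le i<q$. Pooling returns these entries to $0,\dots,q-1$. Each block can therefore apply any affine map to $q$ registers, followed by $\sigma$ on any chosen coordinates. With two spare registers, one for a neuron and one for a partial sum, an instruction of bounded cost takes boundedly many blocks.

Apply Lemma \ref{L:program} with $t_1=\dots=t_K=1$ and $K=\lfloor cL\rfloor$ for a small constant $c>0$. Then $\Gamma\asymp L^2$. Run the $2^d$ programs one after another, clearing the six working registers in between and adding the outputs in one further register. This uses $d+6+1+2=q$ registers and at most $L$ layers. The remaining layers pass on the result and a zero register, which removes the additive constant as before. The error is $O(L^{-2r/d})$.
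\end{proof}

For the learning rates we use the following form of \cite[Theorem 11.4]{GKKW}. Here $\mathcal N_1(\varepsilon,\mathcal F,x_1^m)$ is the covering number of $\mathcal F$ in the empirical $L^1$ norm at $x_1,\dots,x_m$.

\begin{lemma}\label{L:conc}
Let $B\ge1$ bound $|y|$ and all functions in $\mathcal F$, and let $\alpha,\beta>0$. Outside an event of probability at most
$$
14\sup_{x_1^m}\mathcal N_1\Big(\frac\beta{40B},\mathcal F,x_1^m\Big)\exp\Big(-\frac{\alpha m}{2568B^4}\Big),
$$
every $f\in\mathcal F$ satisfies $\mathcal E(f)-\mathcal E(f_\rho)\le2(\mathcal E_D(f)-\mathcal E_D(f_\rho))+\alpha+\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:learn}]
By Theorem \ref{T:main} or \ref{T:Lin}, there is $f_0\in\Phi$ with $\eta:=\|f_0-f_\rho\|_{L^\infty}\lesssim m^{-r/(2r+d)}$. The variable $(f_0(x)-y)^2-(f_\rho(x)-y)^2$ is bounded by a constant, and its mean and variance are $O(\eta^2)$. Moreover, $\mathcal E_D(\pi_Mf_D)\le\mathcal E_D(f_D)\le\mathcal E_D(f_0)+1/m$. Bernstein's inequality gives, with probability at least $1-\delta/2$,
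\begin{equation}\label{bern}
\mathcal E_D(\pi_Mf_D)-\mathcal E_D(f_\rho)\lesssim\eta^2+\frac1m\log\frac2\delta .
\end{equation}

Let $G=V^*$ in case (i) and $G=W^2$ in case (ii). In both cases $G\lesssim m^{d/(2r+d)}$. Since $L\le W$ and $V\log s\le W^3$, we also have $\log m\lesssim\log W$.

Pair each $x_i$ with all thresholds of a grid of mesh at most $\varepsilon/2$ in $[-M,M]$. If two networks compare in the same way with all these thresholds, their truncations differ by less than $\varepsilon$ at every $x_i$. For $\varepsilon\asymp1/m$ there are $O(m^2)$ pairs, so \eqref{growth} yields
$$
\log\mathcal N_1(\varepsilon,\pi_M\Phi,x_1^m)\lesssim G+W\log(2m)\lesssim G .
$$
Apply Lemma \ref{L:conc} to $\pi_M\Phi$ with $B=\max\{M,1\}$, $\beta=1/m$, and $\alpha$ a large constant multiple of $(G+\log(2/\delta))/m$. The exceptional probability is at most $\delta/2$. Together with \eqref{bern}, this proves \eqref{learn}.
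\end{proof}

\begin{proof}[Proof of Corollary \ref{C:learn}]
Integrating the tail bound \eqref{learn} gives the upper bound. The lower bound is classical. Take $x$ uniform and $y\in\{\pm M\}$ with conditional mean $f_\omega$ from \eqref{bumps}, where $c\le M/2$ and $n=\lceil m^{1/(2r+d)}\rceil$. Flipping one sign $\omega_\nu$ changes $f_\omega$ on a single cell, by a function of squared norm $\asymp n^{-2r-d}$. The two laws of $D$ have Kullback--Leibler divergence $O(mn^{-2r-d})=O(1)$. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} shows that every estimator has worst-case risk $\gtrsim n^{-2r}\asymp m^{-2r/(2r+d)}$.
\end{proof}

\end{document}
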